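# A Polynomial-Time Approximation Scheme for Discounted MDPs with a Burstiness Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks and computing systems limit bursts by bounding the cost of every time window by a rate times the window's length, plus an allowance. A Markov Decision Process that must obey this bound with probability 1 is a Burstiness-Constrained MDP (BCP). Golan and Shimkin solve BCPs by adding the accumulated deficit to the state. The resulting MDP can be exponentially large in the binary length of the data.

We give an approximation scheme for stationary discounted BCPs with rational data, one constraint and nonnegative rewards. It returns a randomized policy that obeys the constraint exactly and earns at least $(1-\epsilon)J^*-\zeta$, where $J^*$ is the optimal value. Given the feasibility thresholds, the running time is polynomial in the input length, $1/\epsilon$ and $\log(1/\zeta)$. It is thus polylogarithmic in both the allowance and the effective horizon. The thresholds reduce to mean-payoff games, for which recent preprints give polynomial-time algorithms.

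For any fixed number of constraints, provided every state has an action whose cost is within the rates, we attain $J^*-\zeta$ with allowances enlarged by a factor $1+\delta$. The time is polynomial in the input length, $1/\delta$ and $\log(1/\zeta)$. For the expected average reward with one constraint, approximation within an additive $1/150$ is NP-hard. Our scheme extends to that objective when a bound on the span of the discounted values is supplied, in time polylogarithmic in this bound.

## 1 Introduction

A process is bursty when much of its activity falls in short intervals. Communication networks and shared computing services protect themselves from bursts by policing each user with a leaky bucket. In the formulation of Cruz [Cru91], a cost sequence $(d_t)$ conforms to the coefficients $(\sigma,\rho)$ if

$$\sum_{t=t_1}^{t_2} d_t\le \rho(t_2-t_1+1)+\sigma\qquad\text{for all } t_1\le t_2. \tag{1.1}$$

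Golan [Gol16], and Golan and Shimkin [GS24], impose (1.1) with probability 1 on the costs $d(s_t,a_t)$ of an MDP. Their main result is that one quantity, the *deficit*, summarizes the relevant past. Adding it to the state and removing infeasible actions leaves an ordinary MDP, which can be solved by standard methods.

As an example, consider a sender that chooses which packets to transmit in each time slot, with costs measured in bytes. The allowance $\sigma$ may be millions of bytes, and the planning horizon may span millions of slots. The augmented MDP has a copy of the state space for every possible deficit, so its size is exponential in the number of digits of $\sigma$.

There are two obstacles to a smaller computation. First, rounding introduces an error at every step. Schemes that round costs or values therefore take time polynomial in the horizon. With discount factor $\gamma$, the effective horizon $H=1/(1-\gamma)$ is itself exponential in the input length. Second, the optimal value is discontinuous in $\sigma$. An arbitrarily small error in the deficit can violate the constraint or forfeit the entire value.

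We overcome both obstacles for discounted BCPs with one constraint and nonnegative rewards (Theorem 3.2). Costs may lie above or below the rate, and no mixing or slack assumption is made. A simpler form of the method handles a fixed number of constraints with slightly enlarged allowances, if every state has an action within the rates (Theorem 3.3). For the average reward, we prove that an additional assumption is needed unless P = NP, and we give a sufficient one (Theorem 3.4).

To overcome the first obstacle, we add a single smooth random offset to the deficit. A coarse linear program then describes the process with an exponentially small error per step. The offset uses up some of the allowance. To overcome the second obstacle, we reduce the offset scale by scale, refining only where it affects the value. The process is divided into excursions between a few deficit levels, and the error of each excursion is measured relative to the change in value along it. This keeps errors from accumulating over exponentially many excursions.

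Section 2 surveys earlier work, and Section 3 formulates the problem and states the results. Section 4 reformulates the BCP with a virtual deficit. Sections 5 and 6 give the algorithms for relaxed and exact constraints. Section 7 treats the average reward, and Section 8 concludes.

## 2 Scientific Background and Literature Survey

We review related models, credit the techniques on which we build, and state the external results used in the proofs.

### 2.1 MDPs with Resource Constraints

For integer data and $K$ constraints, the optimization algorithms of [Gol16, Chapter 6] work on up to $|S|\prod_{i=1}^K(\sigma_i+1)$ states. For general data, that work suggests discretizing the deficit, without an error bound.

The closest approximation results concern *anytime constraints*, which bound the cumulative cost from time zero. McMahan and Zhu [MZ24] round costs to obtain policies of optimal value that slightly exceed the budget. McMahan [McM24] rounds values to obtain a fully polynomial approximation scheme that obeys one constraint exactly. Both running times are polynomial in the horizon; the bound in [McM24] contains its seventh power. Ours is polynomial in $\log H$. We also account for the loss of unused credit when the bucket is full, which anytime constraints do not model.

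A leaky bucket is an energy constraint with a *weak upper bound* in the sense of Bouyer et al. [BFL+08], who study feasibility. Brázdil, Kučera and Novotný [BKN16] approximate the expected mean payoff of energy MDPs with an unbounded counter, in time polynomial in the magnitude of the updates. Blahoudek et al. [BBN+20] give polynomial algorithms for qualitative objectives in consumption MDPs, where every recharge fills the battery completely.

### 2.2 Related Techniques

Shifting and smoothing a control problem is a device of Krylov [Kry00]. Our random rounding is a form of dithered quantization [GrS93]. The principle that matching moments makes smoothed measures close is familiar from mixture estimation [WY20]. Linear programs with approximate flow conservation appear in [ABCM19].

Representing a monotone function by the points where it changes by a given factor follows Halman et al. [HKL+14]. The stability of Markov chains under relative perturbations goes back to Freidlin and Wentzell [FW84]. We express it through a piecewise linear transformation of values; Asadi and Chatterjee [AC26, Section 6.3] use a similar transformation. Running the ellipsoid method with approximate separation follows Karmarkar and Karp [KK82]. Our hardness proof uses the prime-number encoding of Stockmeyer and Meyer [SM73].

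### 2.3 Results Used

1. **Energy games.** Deciding whether a player can keep all partial sums of integer edge weights within a given one-sided bound reduces in polynomial time to a mean-payoff game [BFL+08].

2. **Mean-payoff games.** A preprint of OpenAI [Ope26] solves these games in deterministic quasi-polynomial time. A preprint of Comin [Com26, Theorem 1], refining a further algorithm of OpenAI, solves them in deterministic polynomial time. We use these results only to compute feasibility thresholds.

3. **The ellipsoid method** [GLS88, Section 3.2]. Suppose each query $u\in\mathbb Q^m$ is answered by a rational closed half-space that does not contain $u$ in its interior. Given $v>0$, the method makes polynomially many queries of polynomial length, in terms of $m$ and $\log(1/v)$. Afterwards, the points of $[0,1]^m$ that lie in all the answers have volume less than $v$. Its running time is polynomial in these parameters and the lengths of the answers.

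4. **Gap satisfiability** [Hås01]. It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than $8/9$ of the clauses.

## 3 BCP Problem Formulation

Section 3.1 recalls the model, and Section 3.2 treats feasibility. The main results are stated in Section 3.3 and discussed in Section 3.4.

### 3.1 Model and Notations

A stationary BCP has a finite state set $S$, finite action sets $A(s)$, transition probabilities $p(s'|s,a)$, rewards $r(s,a)$, costs $d(s,a)\in\mathbb Q^K$, and coefficients $\sigma,\rho\in\mathbb Q_{\ge0}^K$. All data are rational and written in binary. Their total length, including the discount factor and initial state, is $L$. Vector inequalities and positive parts are componentwise.

Define the increment $c(s,a)=d(s,a)-\rho$ and the deficit

$$y_{t+1}=(y_t+c(s_t,a_t))^+ .$$

With $y_0=0$, constraint (1.1) holds exactly when $y_t+c(s_t,a_t)\le\sigma$ for all $t$ [Gol16, Lemma 4.2]. We allow any $0\le y_0\le\sigma$. A policy, which may be randomized and history-dependent, is *feasible* if these inequalities hold with probability 1. A pair $(s,y)$ is feasible if some policy is feasible from it.

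Write $J^\pi=\mathbb E^\pi\sum_t\gamma^t r(s_t,a_t)$, and let $J^*(s,y)$ be its maximum over policies feasible from $(s,y)$. Lowering $y$ preserves feasibility and does not decrease $J^*$ [Gol16, Lemmas 4.5 and 4.6]. Let $J^*_{\rm ea}$ be the optimal feasible value of $\liminf_n \frac1n\mathbb E^\pi\sum_{t<n}r(s_t,a_t)$.

### 3.2 BCP Feasibility

When $K=1$, we clear denominators so that $c$, $\sigma$ and $y_0$ are integers. The *threshold* $\bar y(s)$ is the largest integer $y\in[0,\sigma]$ for which $(s,y)$ is feasible, or $-\infty$ if there is none. Put

$$\bar y(s,a)=\min\Big\{\sigma,\ \min_{s':\,p(s'|s,a)>0}\bar y(s')-c(s,a)\Big\}.$$

At an integer deficit $y\in[0,\sigma]$, action $a$ obeys the constraint and leads only to feasible pairs exactly when $y\le\bar y(s,a)$. The function $J^*$ satisfies Bellman's equation over these actions [Gol16, Lemmas 6.3 and 6.4].

The following reduction is standard, and we include it for completeness.

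**Lemma 3.1.** *For $K=1$, the thresholds can be computed in polynomial time with an oracle for mean-payoff games. If every state has an action with $c\le0$, then $\bar y\equiv\sigma$.*

*Proof.* The second statement is immediate. For the first, every violation is witnessed by a finite path. We may therefore let an opponent choose among the successors of positive probability.

Let $e(s)$ be the least nonnegative bound that the controller can enforce on all partial sums of $c$ from $s$. Set $e(s)=\infty$ if there is no such bound or no available action. Binary search with the oracle finds $e(s)$ or shows that $e(s)>\sigma$. In the latter case, $s$ is infeasible at every deficit. Delete such states and all actions that may lead to them, and repeat. There are at most $|S|$ rounds of deletion, and no feasible policy is lost.

At the end, $e(s)\le\sigma$ at every remaining state. Since the deficit dominates $y_0$ plus the partial sum, $\bar y(s)\le\sigma-e(s)$. Conversely,
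$$e(s)=\min_a\Big(c(s,a)+\max_{s':\,p(s'|s,a)>0}e(s')\Big)^+,$$
so a minimizing action obeys the constraint and preserves $y\le\sigma-e(s)$. Hence $\bar y=\sigma-e$. ∎

### 3.3 BCP Optimization Problem

We take $1/\epsilon$, $1/\delta$ and $1/\zeta$ to be integers greater than 1. Our algorithms are deterministic. In Theorems 3.2 and 3.3, the output is a description of a randomized policy, each of whose decisions takes expected time polynomial in the same parameters as the algorithm.

**Theorem 3.2.** *Let $K=1$ and $r\ge0$, and let $(s_0,y_0)$ be feasible. Given the thresholds, one can compute a feasible policy $\pi$ and a rational number $\hat J$ such that*

$$(1-\epsilon)J^*(s_0,y_0)-\zeta\ \le\ \hat J\ \le\ J^\pi$$

*in time polynomial in $L$, $1/\epsilon$ and $\log(1/\zeta)$.*

By Lemma 3.1 and [Com26], computing the thresholds also takes polynomial time.

**Theorem 3.3.** *Fix $K$, and suppose every state has an action with $d(s,a)\le\rho$. Given $s_0$, one can compute a policy $\pi$ that is feasible from $(s_0,0)$ for the coefficients $((1+\delta)\sigma,\rho)$ and satisfies*

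$$J^\pi\ge J^*(s_0,0)-\zeta ,$$

*in time polynomial in $L$, $1/\delta$ and $\log(1/\zeta)$. Here $J^*$ refers to the original coefficients $(\sigma,\rho)$.*

**Theorem 3.4.** *Let $K=1$ and $r\ge0$, with a feasible initial pair.*

a. *Suppose we are given the thresholds and an integer $T\ge1$ such that, for every discount factor, the values $J^*$ of any two feasible pairs differ by at most $T$. Then $J^*_{\rm ea}$ can be computed within $\epsilon J^*_{\rm ea}+\zeta$ in time polynomial in $L$, $\log T$, $1/\epsilon$ and $\log(1/\zeta)$. A feasible policy with average reward at least $(1-\epsilon)J^*_{\rm ea}-\zeta$ can be executed within the same expected time per step.*

b. *Without such a bound, computing $J^*_{\rm ea}$ within $1/150$ is NP-hard. This holds even if rewards belong to $\{0,1\}$ and every state has an action with $d(s,a)\le\rho$.*

### 3.4 Remarks on the Results

1. Signed rewards can be shifted by a constant. Theorem 3.2 then gives an additive error of at most $\epsilon H(\max r-\min r)+\zeta$.

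2. Unless P = NP, the dependence on $1/\epsilon$ cannot be replaced by dependence on $\log(1/\epsilon)$. As observed for anytime constraints in [MZ24], the problem contains knapsack. Take $\rho=0$, use one state per item, and divide the profit of the item offered at time $t$ by $\gamma^t$.

3. The same embedding shows that Theorem 3.2 does not extend to $K=2$ unless P = NP, since two-dimensional knapsack has no fully polynomial approximation scheme in that case [MC84].

4. The hypothesis of Theorem 3.4(a) holds if some stationary deterministic policy has $d<\rho$ in every state and induces an irreducible chain. This policy clears the integer deficit within $\sigma$ steps. It then reaches any prescribed state in expected time at most $|S|p_{\min}^{-|S|}$, where $p_{\min}$ is the least positive transition probability. Thus any integer $T\ge\max\{1,(\sigma+|S|p_{\min}^{-|S|})\max r\}$ works, and $\log T$ can be taken polynomial in $L$.

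## 4 Reformulation with a Virtual Deficit

The positive part in the deficit recursion breaks translation invariance. In this section we replace it by a lower bound on a *virtual deficit*, which the controller may increase at will.

For Sections 4–6, scale the rewards so that $0\le r\le\frac12$. In Theorem 3.3, first shift them if necessary. We work with the normalized value $(1-\gamma)J$. These normalizations change $\log(1/\zeta)$ by $O(L)$.

### 4.1 The Virtual System

Assign a *guard* $b(s,a)$ to each action. A *configuration* is a pair $(s,z)\in S\times\mathbb Q^K$, and $z$ is its *level*. In each round, a *strategy* may first *raise* $z$ to any $z'\ge z$. It then does one of the following:

- It *stops* at the current configuration.
- It *quits*.
- It performs an action $a$ with $0\le z'\le b(s,a)$.

After action $a$, the process moves to $(s',z'+c(s,a))$ with probability $\gamma p(s'|s,a)$. It ends in the terminal $\top$ with probability $(1-\gamma)r(s,a)$, and in the terminal $\bot$ with probability $(1-\gamma)(1-r(s,a))$. Every strategy performs at most $H$ actions in expectation.

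### 4.2 Correspondence with the BCP

**Lemma 4.1.** *A strategy starting at $(s_0,y_0)$ yields a policy $\pi$ with $(1-\gamma)J^\pi\ge\mathbb P(\top)$, which is feasible in each of the following cases.*

a. *$K=1$, the pair $(s_0,y_0)$ is feasible, and $b(s,a)=\bar y(s,a)+\frac78$.*

b. *Every state has an action with $c\le0$, $y_0=0$, and $b(s,a)=\sigma'-c(s,a)$ for some $\sigma'\ge0$. Here feasibility refers to $(\sigma',\rho)$.*

*Proof.* Simulate the strategy conditionally on not entering a terminal. If it stops or quits, continue with feasible actions in case (a), and with actions having $c\le0$ in case (b). The probability of $\top$ is $(1-\gamma)$ times the expected discounted reward collected before this switch. Later rewards are nonnegative.

By induction, the true deficit satisfies $y_t\le z_t^+$. Thus an action performed at level $z'\ge0$ has $y_t\le z'\le b(s_t,a_t)$. In case (a), integrality gives $y_t\le\bar y(s_t,a_t)$. In case (b), we get $y_t+c(s_t,a_t)\le\sigma'$. ∎

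## 5 Algorithms for Relaxed Constraints

We show that a little extra credit lets a small linear program compete with all strategies. Section 5.1 constructs the smoothing kernel, Section 5.2 gives the program, and Section 5.3 proves Theorem 3.3.

### 5.1 Smoothing and Interpolation Equations

Given a rational $h>0$ and an integer $D\ge2$, put

$$g=\frac{h}{8(D+2)},\qquad \Gamma=g\mathbb Z^K,\qquad \eta=(8(D+2))^K\,2^{-D}.$$

Let $\phi_1$ be the density of a sum of $D+2$ independent uniform variables on $[0,4g]$. Let $\phi(x)=\prod_i\phi_1(x_i)$. This kernel is supported on $[0,h/2]^K$. It is an explicit piecewise polynomial, which can be evaluated exactly at rational points in polynomial time.

For a scalar $c$, consider Lagrange interpolation at $c$ from the $D$ nodes $g\lfloor c/g\rfloor+ig$, for $0\le i<D$. Let $I_c(n)$ be the weight of node $n$, and let it be zero elsewhere. For a vector $c$, take the product of the coordinate weights. These weights may be negative.

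**Lemma 5.1.** *Let $g/\ell$ be a positive integer, and let $x,c\in\mathbb R^K$.*

a. $\ell^K\sum_{v\in\ell\mathbb Z^K}\phi(x+v)=1$.

b. *There is a random vector $\xi$ such that, for every $z$, rounding $z-\xi$ down to $\Gamma$ gives the distribution $B_z(j)=g^K\phi(z-j)$, $j\in\Gamma$.*

c. $\displaystyle \ell^K\sum_{v\in\ell\mathbb Z^K}\Big|\phi(x+v+c)-\sum_{n\in\Gamma} I_c(n)\phi(x+v+n)\Big|\le\eta .$

*Proof.* A uniform variable on $[0,4g]$ is the sum of independent uniform variables on $[0,\ell]$ and on $\{0,\ell,\dots,4g-\ell\}$. Hence $\phi$ is the density of $\xi$ plus an independent uniform vector on $[0,\ell]^K$, for some $\xi$ with a density. Therefore
$$\ell^K\phi(x)=\mathbb P\big(x-\xi\in[0,\ell)^K\big).$$
Summation gives (a), and taking $\ell=g$ gives (b).

For (c), convolving a function $f$ with the uniform density on $[0,4g]$ and differentiating gives $(f(x)-f(x-4g))/(4g)$. Applying this $D$ times to a triangular density shows that $\phi_1\in C^D$ and
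$$\|\phi_1^{(D)}\|_\infty\le(2g)^{-D}/(4g).$$
By the Lagrange remainder formula, the one-dimensional interpolation error is at most $g^D\|\phi_1^{(D)}\|_\infty\le2^{-D}/(4g)$.

Since $\phi_1\le1/(4g)$, both the exact and the interpolated values are at most $1/(2g)$ in absolute value. Replacing one factor at a time bounds each summand in (c) by
$$K2^{-D}(4g)^{-1}(2g)^{-(K-1)}\le2^{-D}g^{-K}.$$
A summand vanishes unless $x+v$ lies in a fixed cube of side $h/2+(D-1)g<h$. At most $(h/\ell)^K$ summands are therefore nonzero, which proves (c). ∎

### 5.2 Linear Programming Algorithm

Consider the following data:

- guards $b(s,a)$ and a configuration $(s_0,z_0)$;
- rational numbers $h>0$ and $\theta\in(0,1)$;
- a set $R\subset\mathbb R^K$, listed as a union of $P$ closed rational cubes of side $h$;
- a rational-valued function $G(s,z)\in[0,1]$, nonincreasing in $z$ and computable in polynomial time.

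The *payoff* of a run is $1$ at $\top$, $G(s,z)$ on stopping at $(s,z)$, and $0$ otherwise. A *reference strategy* starts at $(s_0,z_0)$ and performs actions only at levels $z\in R$ with $z\ge h\mathbf 1$.

**Lemma 5.2.** *For fixed $K$, in time polynomial in the length of these data and $\log(1/\theta)$, one can compute a strategy starting at $(s_0,z_0-h\mathbf 1)$, a finite set $E$ of configurations, and rational numbers $q(o)\ge0$ for $o\in E\cup\{\top\}$, such that:*

a. *The strategy ends in $o$ with probability at least $q(o)$.*

b. *The expected payoff $W$ of every reference strategy satisfies*
$$q(\top)+\sum_{o\in E}q(o)G(o)\ge W-\theta .$$

c. *Each round of the strategy takes expected polynomial time.*

*Proof.* Let $\Gamma_0$ consist of the points of $\Gamma$ within maximum-norm distance $h$ of
$$\{z_0\}\cup R\cup\bigcup_{s,a}(R+c(s,a)),$$
and put $E=S\times\Gamma_0$. The size of $E$ is polynomial in $L$, $P$ and $D$. Choose $D$ so that
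$$2\eta H(|E|+1)\le\theta. \tag{5.1}$$
Since $\eta$ decays exponentially, $D=O(\log(2HL(P+1)/\theta))$ suffices. Choose the unit of deficit so that $g$ and all increments are integers.

*The program.* For $(s,j)\in E$, introduce a stopping variable $x(s,j)\ge0$. Introduce an action variable $x(s,j,j',a)\ge0$ whenever
$$j,j'\in\Gamma_0,\qquad j\le j',\qquad \tfrac h2\mathbf 1\le j'\le b(s,a).$$
It represents raising from $j$ to $j'$ and performing $a$. All other variables are zero. Put
$$X(s,j)=x(s,j)+\sum_{j',a}x(s,j,j',a),\qquad x(\top)=(1-\gamma)\sum_{s,j,j',a}x(s,j,j',a)r(s,a).$$
For $(s',i)\in S\times\Gamma$, define the flow residual
$$\Delta(s',i)=X(s',i)-\mathbb 1\{s'=s_0\}B_{z_0}(i)-\gamma\sum_{s,j,j',a}x(s,j,j',a)\,p(s'|s,a)\,I_{c(s,a)}(i-j').$$
Only polynomially many residuals can be nonzero. Solve the linear program

$$\max\ x(\top)+\sum_{o\in E}x(o)G(o)\quad\text{s.t.}\quad \sum_{s,j,j',a}x(s,j,j',a)\le H,\quad \|\Delta\|_1\le\eta H. \tag{5.2}$$

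*Reference strategies give feasible solutions.* Fix a reference strategy. We may assume that it never quits and does not raise before stopping. Let $z_t$ be its level on arrival in round $t$, and $z'_t$ the level at which it acts.

Draw one $\xi$ from Lemma 5.1(b), independently of the run. Let $j_t$ and $j'_t$ be $z_t-\xi$ and $z'_t-\xi$ rounded down to $\Gamma$. Then $j_t\le j_t'$, and each lies between $0$ and $h/2$ below the corresponding level in every coordinate. Define $x(s,j,j',a)$ as the expected number of rounds with $(s_t,j_t,j'_t,a_t)=(s,j,j',a)$. Define $x(s,j)$ as the probability of stopping with $(s_t,j_t)=(s,j)$.

These are permitted variables, and the first constraint holds. Writing $c_t=c(s_t,a_t)$ and summing over the rounds in which an action is performed,
$$\Delta(s',i)=\gamma\,\mathbb E\sum_t p(s'|s_t,a_t)\Big[B_{z'_t+c_t}(i)-\sum_n I_{c_t}(n)B_{z'_t}(i-n)\Big].$$
Lemma 5.1(c), with $\ell=g$, gives $\|\Delta\|_1\le\eta H$. Since $G$ is nonincreasing, the objective is at least the reference payoff. The feasible region is thus nonempty. It is also bounded, so (5.2) has an optimal solution $x$.

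*Feasible solutions give strategies.* First draw $j$ from $B_{z_0}$. Then draw $z\in\mathbb Z^K$ with probability $\phi(j-z)$, and raise to $z$. This is allowed because $z\ge z_0-h\mathbf 1$.

At a configuration $(s,z)$, choose a variable whose first two arguments are $s$ and some $j$, with probability proportional to its value times $\phi(j-z)$. Quit if all these weights vanish.

- On choosing $x(s,j)$, raise to $j$ and stop.
- On choosing $x(s,j,j',a)$, raise to $z+j'-j$ and perform $a$.

Both moves are legal. A positive weight implies $j-\frac h2\mathbf 1\le z\le j$, so $0\le z+j'-j\le j'\le b(s,a)$.

Fix $o\in E\cup\{\top\}$. Let $w(s,z)$ be the probability of ending in $o$ from $(s,z)$ under this rule, and put
$$\hat w(s,j)=\sum_{z\in\mathbb Z^K}\phi(j-z)w(s,z)\in[0,1].$$
Multiply the one-step equation for $w(s,z)$ by the total weight $\sum_jX(s,j)\phi(j-z)$ and sum over $(s,z)$. By Lemma 5.1(a), with $\ell=1$,

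$$\sum_{s,j}X(s,j)\hat w(s,j)=x(o)+\gamma\sum_{s,j,j',a,s'}x(s,j,j',a)\,p(s'|s,a)\,\hat w(s',j'+c(s,a)). \tag{5.3}$$

By Lemma 5.1(c), again with $\ell=1$,
$$\Big|\hat w(s',j'+c)-\sum_nI_c(n)\hat w(s',j'+n)\Big|\le\eta .$$
The strategy ends in $o$ with probability $\mathbb P(o)=\sum_iB_{z_0}(i)\hat w(s_0,i)$. Substituting (5.3) into $\sum_{s,i}\Delta(s,i)\hat w(s,i)$ therefore gives
$$|\mathbb P(o)-x(o)|\le\|\Delta\|_1+\eta H\le2\eta H .$$
Set $q(o)=(x(o)-2\eta H)^+$. Item (a) follows, and item (b) follows from (5.1).

For (c), only the initial choice of $z$ ranges over more than polynomially many possibilities. Draw it uniformly from the integer points of $j-[0,h/2]^K$, and accept with probability $(4g)^K\phi(j-z)$. Each trial succeeds with probability at least $(D+3)^{-K}$. ∎

### 5.3 Several Constraints

*Proof of Theorem 3.3.* If $\sigma_i=0$, delete the actions with $c_i>0$ and drop coordinate $i$. If no coordinate remains, solve the resulting ordinary MDP. Otherwise, rescale the coordinates so that $\sigma=\mathbf 1$.

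Apply Lemma 5.2 with
$$b=(1+\delta)\mathbf 1-c,\quad h=\delta,\quad z_0=\delta\mathbf 1,\quad R=[\delta,1+\delta]^K,\quad G=0,\quad\theta=\zeta .$$
The set $R$ consists of $\delta^{-K}$ cubes.

An optimal feasible policy gives a reference strategy that acts at the levels $y_t+\delta\mathbf 1$. These levels obey the guards because $y_t+c_t\le\mathbf 1$. They can be reached by raising because $y_t+c_t\le y_{t+1}$. The payoff is the normalized optimal value.

The computed strategy starts at level $0$ and reaches $\top$ with probability at least this value minus $\zeta$. Lemma 4.1(b) converts it to the required policy. ∎

## 6 Algorithms for an Exact Constraint

We now prove Theorem 3.2. Section 6.1 introduces a small set of anchor configurations. Sections 6.2 and 6.3 find an improving excursion whenever proposed anchor values are too low. Section 6.4 uses this search within the ellipsoid method.

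### 6.1 Anchors and Plans

Let $K=1$, and use the guards of Lemma 4.1(a). For $z\in\frac18\mathbb Z$, define
$$V(s,z)=\begin{cases}(1-\gamma)J^*(s,\lfloor z\rfloor^+),&\text{if }\lfloor z\rfloor^+\le\bar y(s);\\0,&\text{otherwise.}\end{cases}$$
Put $V(\top)=1$ and $V(\bot)=0$. The function $V$ is nonincreasing in $z$, and $V(s,z)=V(s,z^+)$. If $z\ge0$ and $V(s,z)>0$, Bellman's equation supplies an action $a=a^*(s,z)$ with $z\le b(s,a)$ and

$$V(s,z)=(1-\gamma)r(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s',z+c(s,a)). \tag{6.1}$$

Let $h_k=2^{k-3}$, and let $N$ be least with $h_N\ge\sigma+1$. The set of *anchors* is
$$\mathcal A=S\times\{0,y_0,h_0,\dots,h_N\},\qquad m=|\mathcal A| .$$

A *plan* consists of an entry configuration, a strategy starting there, and a nonnegative *certificate* $\nu$ on $\mathcal A\cup\{\top\}$. The strategy must end in each $\beta$ with probability at least $\nu(\beta)$. A plan with entry $(s,z')$ is *usable* at $(s,z)$ if $z\le z'$. The *trivial plan* of an anchor stops there at once, with certificate $1$ at that anchor. Quitting is a plan with certificate $0$, usable everywhere.

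For $u\in\mathbb R^{\mathcal A}$, set $u(\top)=1$ and $u(\bot)=0$, and write
$$\nu\cdot u=\nu(\top)+\sum_{\beta\in\mathcal A}\nu(\beta)u(\beta).$$
An *excursion* from an anchor $\alpha$ is a plan with entry $\alpha$ that begins with an action. Its certificate has mass at most $\gamma$ on $\mathcal A$. It is *improving* for $u$ if $\nu\cdot u>u(\alpha)$.

Fix the parameters
$$\lambda=1+\frac{\epsilon}{2Nm},\qquad\theta=\frac{(1-\gamma)\zeta}{6N}.$$
Then $\lambda^N\le2$ and $\lambda^{-2Nm}\ge1-\epsilon$. Define
$$\chi_k(x)=\max\{\lambda^kx,\lambda^{-k}x\},\qquad\psi_k(x)=\min\{\lambda^kx,\lambda^{-k}x\}.$$
These are mutually inverse increasing functions. The function $\chi_k$ is convex and nondecreasing in $k$. Also, $\psi_1$ is $\lambda$-Lipschitz and $\psi_1\circ\chi_{k+1}=\chi_k$.

Partition $[-1,1]$ into *bands*, using the intervals $(-\theta,0)$, $[0,\theta)$ and $\pm[\theta\lambda^i,\theta\lambda^{i+1})$ for $i\ge0$. There are $Q=O(Nm\epsilon^{-1}\log(1/\theta))$ bands. If $x$ and $x'$ lie in the same band, then

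$$x'\ge\psi_1(x)-\theta. \tag{6.2}$$

### 6.2 Backward Induction over Scales

Fix a rational $u\in[0,1]^{\mathcal A}$ and an anchor $\alpha$, and write $u_0=u(\alpha)$. We construct collections of plans $\mathcal L_N\subseteq\dots\subseteq\mathcal L_0$. Let
$$F_k(s,z)=\max\{\nu\cdot u:\ \nu\text{ is the certificate of a plan in }\mathcal L_k\text{ usable at }(s,z)\}.$$
This is a nonincreasing step function of $z$ with values in $[0,1]$.

**Algorithm 1: Search for an Improving Excursion from $\alpha$.**

1. Let $\mathcal L_N$ contain the trivial plans and quitting.

2. For $k=N-1,\dots,0$, start with $\mathcal L_k=\mathcal L_{k+1}$ and do the following.

   - Let $Z$ be the set of levels at which $F_{k+1}(s,\cdot)-u_0$ changes band for some $s$. Set $R_k=\bigcup_{z_1\in Z}[z_1-h_k,\,z_1+6h_k]$.
   - For each $s\in S$ and each multiple $\bar z$ of $h_k$ in $R_k$, apply Lemma 5.2 to the configuration $(s,\bar z-h_k)$, with $h=h_k$, $R=R_k$, $G=F_{k+1}$ and error $\theta$.
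   - Extend the resulting strategy as follows. On stopping at $o\in E$, continue with a plan attaining $F_{k+1}(o)$, and denote its certificate by $\nu_o$.
   - Add this plan, with entry $(s,\bar z-2h_k)$, to $\mathcal L_k$. Its certificate is $q(\top)\mathbb 1_\top+\sum_oq(o)\nu_o$, with entries rounded down to multiples of $\theta/(m+1)$.

3. Write $\alpha=(s,z)$. For each $a$ with $z\le b(s,a)$, form the excursion that performs $a$ and then follows a plan attaining $F_0(s',z+c(s,a))$ in the next state $s'$. Its certificate is $(1-\gamma)r(s,a)\mathbb 1_\top$ plus the certificates of these plans, weighted by $\gamma p(s'|s,a)$. Return an improving excursion if there is one among these.

By monotonicity, $|Z|\le|S|Q$. Each scale therefore adds at most $8|S|^2Q$ plans. Entry levels are multiples of $\frac18$ of magnitude $O(h_N)$, and certificates in the collections have a fixed precision. Hence Algorithm 1 runs in time polynomial in $L$, $1/\epsilon$, $\log(1/\zeta)$ and the length of $u$.

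The next lemma shows that scale $k$ needs only $3h_k$ extra credit. The function $U$ appears only in the analysis.

**Lemma 6.1.** *Let $U=\kappa(V-v_0)$ for some $\kappa>0$ and real $v_0$. Suppose that*

$$u(\beta)\ge u_0+\chi_N(U(\beta))\qquad\text{for all }\beta\in\mathcal A\cup\{\top,\bot\}. \tag{6.3}$$

*Set $\theta_N=0$ and $\theta_k=\lambda\theta_{k+1}+3\theta$. Then, for all $s\in S$, $z\in\frac18\mathbb Z$ and $0\le k\le N$,*

$$F_k(s,z-3h_k)\ge u_0+\chi_k(U(s,z))-\theta_k. \tag{6.4}$$

*Proof.* Consider $k=N$. If $z\le3h_N$, use the trivial plan at $(s,0)$, together with (6.3) and monotonicity of $V$. If $z>3h_N$, then $V(s,z)=0$. In this case use $F_N\ge0$ and (6.3) at $\bot$.

Now assume (6.4) for $k+1$, and put $\theta'=\lambda\theta_{k+1}+\theta$. Call $(s,z)$ *live* if all three of the following hold:

- $V(s,z)>0$;
- $z>2h_k$;
- $F_{k+1}(s,z-6h_k)-u_0$ and $F_{k+1}(s,z)-u_0$ lie in different bands.

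We first show that every configuration that is not live satisfies

$$F_{k+1}(s,z-h_k)\ge u_0+\chi_k(U(s,z))-\theta'. \tag{6.5}$$

If $V(s,z)=0$, this follows from (6.3) at $\bot$.

If $z\le2h_k$, there is $z'\in\{0,h_k\}$ with $z-h_k\le z'\le z^+$. The trivial plan at $(s,z')$ is usable at level $z-h_k$, and $V(s,z')\ge V(s,z)$. So (6.3) gives (6.5).

Finally, suppose the two values lie in the same band. Since $6h_k=3h_{k+1}$, inequality (6.2) and the induction hypothesis give
$$F_{k+1}(s,z)-u_0\ge\psi_1\big(\chi_{k+1}(U(s,z))-\theta_{k+1}\big)-\theta\ge\chi_k(U(s,z))-\theta' .$$
This proves (6.5). As $F_k\ge F_{k+1}$, it also proves (6.4) at all configurations that are not live.

Let $(s,z)$ be live. A change of band occurs in $[z-6h_k,z]$, so $[z-h_k,z]\subseteq R_k$. In particular, Algorithm 1 considers $\bar z=h_k\lfloor z/h_k\rfloor$.

Starting at $(s,\bar z)$, perform the actions $a^*$ without raising, until reaching a terminal or a configuration that is not live. Let $O$ be this outcome. By (6.1) and bounded optional stopping,
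$$\mathbb E\,U(O)=U(s,\bar z)\ge U(s,z).$$

Lower every level of this strategy by $h_k$. It now acts only at levels that belong to $R_k$, exceed $h_k$, and obey the guards. It is thus a reference strategy for the call made at $(s,\bar z-h_k)$. Apply (6.5) at its stopping configurations and (6.3) at the terminals. By Jensen's inequality, its expected payoff is at least
$$u_0+\mathbb E\,\chi_k(U(O))-\theta'\ge u_0+\chi_k(U(s,z))-\theta' .$$

Lemma 5.2 loses at most $\theta$, and rounding the certificate loses at most another $\theta$. The new plan has entry level $\bar z-2h_k\ge z-3h_k$. This proves (6.4). ∎

### 6.3 Existence of an Improving Excursion

The errors in Lemma 6.1 are relative to $u_0$. A concave change of the value scale lets us pay for them once per anchor, however many excursions the process makes.

**Lemma 6.2.** *Let $u\in[0,1]^{\mathcal A}$ be rational. If Algorithm 1 finds no improving excursion from any anchor, then*
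$$u(\beta)\ge(1-\epsilon)V(\beta)-\zeta\qquad\text{for all }\beta\in\mathcal A .$$

*Proof.* Put $\Lambda=\lambda^{2N}$. Let $f$ be the continuous piecewise linear function with $f(0)=0$ whose slope at $x$ is
$$\Lambda^{-|\{\beta\in\mathcal A:\ u(\beta)<x\}|}.$$
It is concave, and $(1-\epsilon)x\le f(x)\le x$ for $x\ge0$. Define
$$\tau=\max_{\beta\in\mathcal A}\big[(1-\epsilon)V(\beta)-f(u(\beta))\big].$$
It suffices to prove $\tau\le\zeta$. Suppose instead that $\tau>\zeta$, and let $\alpha=(s,z)$ attain the maximum. Write $u_0=u(\alpha)$, and note that $V(\alpha)>0$.

Let $\omega\le1/\Lambda$ be the right slope of $f$ at $u_0$. Its left slope is at least $\Lambda\omega$. Concavity gives
$$f(x)-f(u_0)\le\omega\lambda^N\psi_N(x-u_0)\qquad\text{for all }x .$$
Set
$$U=\frac{1-\epsilon}{\omega\lambda^N}\,(V-V(\alpha)).$$
The choice of $\alpha$ gives $U(\beta)\le\psi_N(u(\beta)-u_0)$ for every anchor $\beta$.

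At the terminals, $(1-\epsilon)V(\beta)-f(u(\beta))\le0$. Since $\omega\lambda^N\le1$, we obtain the stronger inequality

$$U(\beta)+\tau\le\psi_N(u(\beta)-u_0)\le u(\beta)-u_0,\qquad\beta\in\{\top,\bot\}. \tag{6.6}$$

Applying $\chi_N$ shows that (6.3) holds. Lemma 6.1 therefore applies, and $\theta_0\le3N\lambda^N\theta\le(1-\gamma)\zeta$.

Take $a=a^*(\alpha)$, and abbreviate $c=c(s,a)$ and $r=r(s,a)$. The fractional part of an anchor level is at most $\frac12$. Hence $z+c$ and $z+c+\frac38$ have the same integer part. Inequality (6.4), with $k=0$ and level $z+c+\frac38$, gives
$$F_0(s',z+c)\ge u_0+U(s',z+c)-\theta_0 .$$
Also, (6.6) gives
$$r\ge u_0+\tau+rU(\top)+(1-r)U(\bot).$$
By (6.1) and $U(\alpha)=0$, the excursion formed for $a$ in step 3 satisfies
$$\nu\cdot u=(1-\gamma)r+\gamma\sum_{s'}p(s'|s,a)F_0(s',z+c)\ge u_0+(1-\gamma)\tau-\gamma\theta_0>u_0 .$$
It is improving, a contradiction. ∎

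### 6.4 Optimization Algorithm

Let $\alpha_0=(s_0,y_0)$.

**Algorithm 2: Discounted BCPs with One Constraint.**

1. Run the ellipsoid method in $\mathbb R^{\mathcal A}$ with target volume $((1-\gamma)\zeta)^m$. Answer each query $u$ by a half-space in the variable $u'$, as follows.

   - If $u\notin[0,1]^{\mathcal A}$, return a violated inequality of this cube.
   - Otherwise, run Algorithm 1 from every anchor. If it finds an improving excursion from $\alpha$ with certificate $\nu$, store it and return $u'(\alpha)\ge\nu\cdot u'$.
   - If it finds none, return $u'(\alpha_0)\le u(\alpha_0)$.

2. Solve, by linear programming,
$$\bar u(\alpha)=\max\big(\{0\}\cup\{\nu\cdot\bar u:\ \nu\text{ belongs to a stored excursion from }\alpha\}\big),\qquad\alpha\in\mathcal A. \tag{6.7}$$

3. Return the following strategy. At an anchor, run an excursion attaining the maximum in (6.7), or quit if none is stored. Whenever the excursion stops at an anchor, repeat.

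*Proof of Theorem 3.2.* Each excursion certificate has mass at most $\gamma$ on $\mathcal A$. Thus (6.7) is the fixed-point equation of a monotone contraction and has a unique solution. The same bound shows that every returned half-space has a nonzero normal. Section 6.2 and the ellipsoid bound give the stated running time.

Let $w(\alpha)$ be the probability that the returned strategy reaches $\top$ from $\alpha$. For the selected certificate $\nu_\alpha$, taken to be zero on quitting, we have
$$w(\alpha)\ge\nu_\alpha\cdot w,\qquad\bar u(\alpha)=\nu_\alpha\cdot\bar u .$$
Iteration gives $w\ge\bar u$. Since $r\le\frac12$, it follows that $\bar u\le\frac12$.

We claim that

$$\bar u(\alpha_0)\ge(1-\epsilon)V(\alpha_0)-2\zeta. \tag{6.8}$$

Suppose not, and consider the cube $\bar u+[\gamma\zeta,\zeta]^{\mathcal A}$, which lies in $[0,1]^{\mathcal A}$. Each of its points $u'$ satisfies every stored inequality, because
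$$\nu\cdot u'\le\nu\cdot\bar u+\gamma\zeta\le\bar u(\alpha)+\gamma\zeta\le u'(\alpha).$$
If a query $u$ produced the third type of answer, Lemma 6.2 gives
$$u(\alpha_0)\ge(1-\epsilon)V(\alpha_0)-\zeta>\bar u(\alpha_0)+\zeta\ge u'(\alpha_0).$$
The cube therefore lies in all the answers. Its volume is $((1-\gamma)\zeta)^m$, contradicting the guarantee of the ellipsoid method. This proves (6.8).

Lemma 4.1(a) converts the strategy to a feasible policy with $J^\pi\ge H\bar u(\alpha_0)$. Take $\hat J=H\bar u(\alpha_0)$, rescale $\zeta$, and undo the normalization of Section 4.

Finally, a plan calls only plans from coarser scales, and every excursion begins with an action. Between two actions, the policy passes through at most $N+1$ plans and starts at most one excursion. By Lemma 5.2(c), each decision takes expected polynomial time. ∎

## 7 The Expected Average Reward

Since the running time is polynomial in $\log H$, we can afford a discount factor exponentially close to 1. Section 7.1 uses this to prove Theorem 3.4(a). Section 7.2 gives an example in which the value depends on events of doubly exponentially small probability, proving part (b).

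### 7.1 Optimization Under a Span Bound

*Proof of Theorem 3.4(a).* Choose $1-\gamma=\zeta/(2T)$. Let $\overline J$ and $\underline J$ be the largest and smallest values of $J^*$ over feasible pairs with integer deficit.

Under any feasible policy, $\sum_{i\ge0}\gamma^i\mathbb E\,r(s_{t+i},a_{t+i})\le\overline J$ for every $t$. Averaging over $t$ gives
$$J^*_{\rm ea}\le(1-\gamma)\overline J\le(1-\gamma)\underline J+\zeta/2 .$$

Start an epoch at time $0$, and independently with probability $1-\gamma$ at each later time. At the start of an epoch, apply Theorem 3.2 to the current pair $(s,y)$, with errors $\epsilon$ and $\zeta/2$. Follow the resulting policy until the next epoch. This preserves feasibility.

Conditionally on the past, the expected total reward of an epoch equals the discounted value of its policy. It is therefore at least $(1-\epsilon)\underline J-\zeta/2$. The expected number of epochs starting before time $n$ is $1+(n-1)(1-\gamma)$. The last of them earns at most $H\max r$ in expectation from time $n$ onward. Hence the average reward is at least
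$$(1-\gamma)\big[(1-\epsilon)\underline J-\zeta/2\big]\ge(1-\epsilon)J^*_{\rm ea}-\zeta .$$

Using exactly optimal discounted policies in the same argument shows that $J^*_{\rm ea}\ge(1-\gamma)\underline J$. The number $\hat J$ computed at time $0$ thus satisfies
$$(1-\epsilon)J^*_{\rm ea}-\zeta\le(1-\gamma)\hat J\le(1-\gamma)\overline J\le J^*_{\rm ea}+\zeta/2 .$$
This is the required estimate. ∎

### 7.2 A Hard Example

*Proof of Theorem 3.4(b).* Given a 3-CNF formula on $n$ variables, let $\mathsf p_1,\dots,\mathsf p_n$ be the first $n$ primes. Set $\sigma=\rho=\prod_i\mathsf p_i$.

An integer $x$ encodes the assignment in which variable $i$ is true exactly when $\mathsf p_i$ divides $x$. By the Chinese remainder theorem, every assignment has a code in $[0,\sigma)$. Whether $x$ satisfies a clause $C$ depends only on $x$ modulo the product $M_C$ of the primes of its variables.

The BCP has two absorbing states, *win* and *lose*, both with $c=0$. The reward is $1$ in *win* and $0$ elsewhere. Every other state has an action with $c=0$ leading to *lose*. The remaining actions are listed below, where $x$ ranges over the residues modulo $M_C$. When two successors are listed, each has probability $\frac12$.

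| State | Increment $c$ | Successors |
|---|---|---|
| *start* | $-\sigma$ | *test*, *load* |
| *test* | $1$ | *test*, *start* |
| *load* | $\sigma$ | *wait* |
| *wait* | $-1$ | *wait*, *start* |
| *wait* | $0$ | $(C,0)$ for a uniformly random clause $C$ |
| $(C,x)$ | $-1$ | $(C,x+1)$, *start* |
| $(C,x)$, if $x$ satisfies $C$ | $\sigma$ | *win* |

The instance has polynomial binary length. From *start*, the average reward is the probability of reaching *win*. Divide a run into rounds at its visits to *start*, each of which clears the deficit.

A round that enters *test* ends in *lose* with probability at least $2^{-\sigma}$. Indeed, after $\sigma$ consecutive returns to *test*, the only feasible action leads to *lose*.

Now consider a round that enters *load*. Suppose the policy uses the first action of *wait* exactly $i$ times before moving to a clause, unless the round ends earlier. It reaches a clause with probability $2^{-i}$ and deficit $x=(\sigma-i)^+$. Winning requires deficit $0$. It therefore takes at least $x$ further steps with increment $-1$, and at least $x+1$ if $x$ does not satisfy the clause. If no assignment satisfies more than $8/9$ of the clauses, the round ends in *win* with probability at most
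$$2^{-\sigma}\Big(\tfrac89+\tfrac12\cdot\tfrac19\Big)=\tfrac{17}{18}\,2^{-\sigma}.$$
This bound persists under randomization and conditioning on earlier rounds. Summing over rounds gives $\mathbb P(\textit{win})\le\frac{17}{18}\mathbb P(\textit{lose})$. Hence $J^*_{\rm ea}\le\frac{17}{35}$.

If the formula is satisfiable, take a satisfying code $x\in[0,\sigma)$. Wait for $\sigma-x$ steps, advance $x$ steps in the clause, and then move to *win*. In *test*, move to *lose* only when forced. Each round now ends in *win* and in *lose* with the same probability $2^{-\sigma-1}$. Hence $J^*_{\rm ea}\ge\frac12$.

The two cases differ by at least $1/70>2/150$. An estimate within $1/150$ would therefore decide the gap problem of Section 2.3. ∎

## 8 Summary, Conclusion and Future Work

State augmentation solves a BCP exactly, but at a cost that can be exponential in the length of its data. We have shown that a discounted BCP with one constraint and nonnegative rewards can be approximated in polynomial time once its thresholds are known, without any violation of the constraint. Smoothing removes the polynomial dependence on the horizon. Refinement over scales, with relative errors between anchors, removes the need for extra allowance.

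Several questions remain.

1. The polynomials in our bounds have high degree, and we make no claim of practical efficiency. Replacing the ellipsoid method by policy iteration on the anchors would be a useful first step.

2. Our policies are randomized, although deterministic optimal policies exist. We do not know whether deterministic policies can be found within the same bounds.

3. The instances of Section 7.2 rely on the exact value of $\sigma$. It is open whether the average reward can be approximated in polynomial time without a span bound when $\sigma$ may be slightly enlarged.
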